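\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{\textbf{On the Capacity of Memoryless Molecular Communications with an Optimized Receptor Layer}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molecular communication (MC) carries information in the concentration of ligands, which a field effect transistor (FET)-based receiver senses through a layer of receptors. Available capacity expressions treat prescribed types of layers, mostly under a Gaussian approximation. In this paper, we maximize the capacity of the memoryless MC channel over all layers with $N$ binding sites at thermodynamic equilibrium, with arbitrary affinities and interactions. For a fixed range $R$ of log-concentrations, and transistor noise of variance $o(N)$ in single-ligand units, the maximum is $\ln(\gamma\sqrt{NR})+o(1)$ nats as $N\to\infty$. The constant $\gamma=0.2964\ldots$ is given by a theta function and exceeds $1/\sqrt{2\pi e}$, the largest value the Gaussian approximation can return. A ladder of all-or-none receptor clusters attains the limit, and every asymptotically optimal layer has asymptotically lattice-valued binding noise. For noiseless readout, we also obtain sharp asymptotics for energy-consuming layers with unrestricted rates, and for equilibrium layers with many ligand types.
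\end{abstract}

\section{Introduction}

Molecular communication (MC) lets nanoscale devices exchange messages by releasing and sensing molecules. A well-studied nanobioelectronic receiver is the silicon nanowire (SiNW) FET biosensor, in which surface receptors capture ligands and the transistor turns their charge into a current \cite{model}.

Kuscu and Akan \cite{source} derived an approximate capacity formula for a memoryless link with this receiver, with the aim of optimizing the information flow. Their receptors are identical and independent, which leads to a binomial channel \cite{einol}, \cite{favano}. Their Gaussian small-noise method comes from biophysics, where it has been applied to cooperative Monod--Wyman--Changeux (MWC) receptors and to gene regulation \cite{marzen}, \cite{tkacik}. Other studies treat the capacity of a chemoreceptor cluster \cite{cui}, the tuning of receptor affinity \cite{celhan}, and the local sensing error of general equilibrium networks \cite{govern}. Discrete optimal responses have been found in a different model, that of Poisson neurons \cite{nikitin}. To our knowledge, the underlying design question has remained open: how much information can the best layer with $N$ binding sites receive, and what does that layer look like?

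In this paper, we answer this question for large $N$ in the memoryless steady-state model. Let $R$ be the logarithm of the ratio of the largest to the smallest concentration. We prove that no equilibrium layer receives more than $\ln(\gamma\sqrt{NR}+3)$ nats per use, where
\[
\gamma=\max_{\lambda>0}\frac{e^{-H_\lambda}}{\sqrt{2\lambda}}=0.2964\ldots
\]
and $H_\lambda$ is the entropy of the distribution on $\mathbb Z$ proportional to $e^{-\lambda j^2}$. For fixed $R$ and transistor noise of variance $o(N)$, an explicit layer meets this bound up to $o(1)$ (Theorem~\ref{th:main}). It works like a flash analog-to-digital converter, and lattice-valued binding noise is necessary for asymptotic optimality (Theorem~\ref{th:rigid}). For noiseless readout, we further show that energy-consuming layers with unrestricted rates reach half a bit per site (Theorem~\ref{th:driven}). We also determine the equilibrium limit for $n$ ligand types up to an error that vanishes as $N\to\infty$ and then $n\to\infty$ (Theorem~\ref{th:multi}).

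The main step bounds the mutual information in terms of the energy of a system of repelling particles. We minimize this energy by the positive definite minorant method of \cite{vn}, \cite{ck}, for which we construct the required auxiliary functions. The result on energy-consuming layers combines Theorem~\ref{th:main} with ideas from \cite{lr} and \cite{owen}.

Section II sets up the model, and Section III contains the derivations. Section IV gives numerical values and design implications, and Section V concludes.

\section{MC System Model}

We keep the link of \cite{source}. Time is slotted, the devices are synchronized, and the channel is memoryless. The transmitter releases $N_{tx}\in[N_{tx}^{min},N_{tx}^{max}]$ ligands, with $N_{tx}$ treated as continuous. Diffusion produces the concentration $\rho_R=\alpha_{ch}N_{tx}$ at the receiver, where $\alpha_{ch}$ is the channel attenuation. The receptors are sampled in steady state and do not deplete the ligands. We take the input to be
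\[
X=\ln\frac{N_{tx}}{N_{tx}^{min}}\in[0,R],\qquad R=\ln\frac{N_{tx}^{max}}{N_{tx}^{min}}>0.
\]

An \emph{equilibrium layer} with $N$ sites has finitely many states $w$. State $w$ holds $N_b(w)\in\{0,\dots,N\}$ ligands and has the grand canonical probability
\begin{equation}
P(w|x)=\frac{b_w e^{xN_b(w)}}{\sum_{w'}b_{w'}e^{xN_b(w')}}. \label{gibbs}
\end{equation}
The weights $b_w>0$ are arbitrary and absorb $\alpha_{ch}$. Thus \eqref{gibbs} covers unequal affinities, conformational states, and interactions of any order. Identical independent receptors give the binomial law of \cite{source}.

In units of the current due to one bound ligand, the output is
\begin{equation}
I_{rx}=r(w)+\sigma Z,\qquad Z\sim\mathcal N(0,1).
\end{equation}
As in \cite{source}, the transistor noise $\sigma Z$ is independent of the signal and from slot to slot. The usual readout is $r=N_b$. We allow any $r(w)\in[0,N]$, since Debye screening attenuates a ligand at height $l$ by the factor $e^{-l/\lambda_D}$, where $\lambda_D$ is the Debye length.

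Let $C(N,R,\sigma)$ be the supremum of $I(X;I_{rx})$, in nats, over all equilibrium layers, readouts and input distributions. By \eqref{gibbs}, $N_b$ is a sufficient statistic, so
\begin{equation}
I(X;I_{rx})\le I(X;N_b). \label{dpi}
\end{equation}
As $N_b$ has finitely many values, finitely supported inputs suffice to maximize the right side.

For comparison, let $\bar N(x)=\E[N_b|x]$. Then \eqref{gibbs} gives $\Var(N_b|x)=\bar N'(x)$, and the small-noise formula of \cite{source}, \cite{marzen} becomes
\begin{equation}
\ln\int_0^R\!\frac{\bar N'(x)\,dx}{\sqrt{2\pi e(\bar N'(x)+\sigma^2)}}\le\ln\sqrt{\frac{NR}{2\pi e}}, \label{gauss}
\end{equation}
where the bound follows from the Cauchy--Schwarz inequality. We make no use of this approximation in the proofs.

\section{Capacity}

We first fix the constants. Let $\xi$ be the discrete Gaussian variable with $\Pr[\xi=j]=e^{-\lambda j^2}/\theta$ for $j\in\mathbb Z$, where $\theta=\sum_j e^{-\lambda j^2}$. Its entropy is $H_\lambda=\ln\theta+\E[\lambda\xi^2]$. The variance of $\lambda\xi^2$ is $0.5010\ldots$ at $\lambda=4.19$ and $0.4987\ldots$ at $\lambda=4.2$. We may therefore fix $\lambda\in(4.19,4.2)$ such that
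\begin{equation}
\Var(\lambda\xi^2)=\tfrac12, \label{stat}
\end{equation}
and define
\begin{equation}
a=\sqrt{2\lambda},\quad \alpha=1-\E[\lambda\xi^2],\quad \gamma=\frac{e^{-H_\lambda}}{a}=\frac{e^{\alpha-1}}{a\theta}. \label{const}
\end{equation}
Direct evaluation gives $0.87<\alpha<0.88$, $1.029<\theta<1.031$, $0.151<H_\lambda<0.154$ and $\E\xi^2<0.03$.

\subsection{Mutual Information and Pair Energy}

Put $A=\sqrt{NR}$. We multiply the input by $\sqrt{N/R}$ and set $Y=N_b\sqrt{R/N}$. Both variables then lie in $[0,A]$, and their joint law has the form $\mu_x\nu_ye^{xy}$. For later use, we treat such laws in any dimension $n$ and with any constant $\alpha$.

\begin{lemma}\label{lem:energy}
Let $X,Y$ range over finite subsets of $[0,A]^n$, with $P(x,y)=\mu_x\nu_ye^{x\cdot y}$ and $\mu_x,\nu_y>0$. Let $F$ be positive, convex and nonincreasing on $[0,\infty)$, with
\[
F(s)\le k(s):=(\alpha+s)e^{-s}.
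\]
Put $f(t)=F(|t|^2/2)$ and $\langle\tau,\varrho\rangle=\iint f(t-t')\,d\tau(t)\,d\varrho(t')$. Then some probability measure $\tau$ on $[0,A]^n$ satisfies
\begin{equation}
I(X;Y)\le\alpha-1-\ln\langle\tau,\tau\rangle. \label{energy}
\end{equation}
\end{lemma}

\begin{proof}
We match inputs to outputs by minimizing
\[
\sum_x\mu_xe^{\Psi_x}+\sum_y\nu_ye^{\Phi_y}
\]
subject to $\Psi_x+\Phi_y\ge x\cdot y$ for all $x,y$. This convex program is the dual of an entropy-transport problem \cite{lms}. On a sublevel set, the objective bounds every variable from above, and the constraints then bound it from below. Hence a minimizer exists. The constraints are linear, so there are Lagrange multipliers $m_{xy}\ge0$, vanishing unless $\Psi_x+\Phi_y=x\cdot y$, such that
\begin{equation}
\sum_ym_{xy}=\mu_xe^{\Psi_x},\qquad\sum_xm_{xy}=\nu_ye^{\Phi_y}. \label{kkt}
\end{equation}

Let $u=(x_u,y_u)$ and $v=(x_v,y_v)$ range over the pairs with positive multiplier. Define
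\[
d_{uv}=\Psi_{x_u}+\Phi_{y_v}-x_u\cdot y_v\ge0,\qquad t_u=\frac{x_u+y_u}{2}.
\]
Write $\Delta$ for differences between $v$ and $u$. Since $d_{uu}=d_{vv}=0$,
\begin{equation}
d_{uv}+d_{vu}=\Delta x\cdot\Delta y=|\Delta t|^2-|\Delta y-\Delta t|^2. \label{sym}
\end{equation}

By \eqref{kkt}, the sum of $m_um_ve^{-d_{uv}}$ over all $u,v$ with $x_u=x$ and $y_v=y$ is $P(x,y)$. So these numbers are the law of a pair $(U,V)$, and we may take $X=x_U$ and $Y=y_V$. Since $d_{uv}$ depends only on $(x_u,y_v)$, the pairs $(X,Y)$ and $(U,V)$ have the same information density $\imath$. Let $p,q$ be the laws of $U,V$, and put $M=\sum_um_u$ and $\bar m=m/M$. Then
\begin{equation}
\imath=\ln M^2-d_{UV}+\ln\frac{\bar m_U}{p_U}+\ln\frac{\bar m_V}{q_V}. \label{dens}
\end{equation}
Taking expectations gives
\begin{equation}
I(X;Y)=\ln M^2-\E d_{UV}-D(p\|\bar m)-D(q\|\bar m). \label{ident}
\end{equation}

The assumptions on $F$ and \eqref{sym} imply
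\begin{equation}
\frac{k(d_{uv})+k(d_{vu})}2\ge F\Big(\frac{d_{uv}+d_{vu}}2\Big)\ge f(t_v-t_u). \label{pair}
\end{equation}
With $\tau=\sum_u\bar m_u\delta_{t_u}$, it follows that
\[
\alpha+\E d_{UV}=\sum_{u,v}m_um_vk(d_{uv})\ge M^2\langle\tau,\tau\rangle.
\]
Insert this into \eqref{ident}, and apply $\ln z-z\le-1$ to $z=M^2\langle\tau,\tau\rangle$.
\end{proof}

\subsection{The Auxiliary Function}

We return to $n=1$ and the constants \eqref{const}, and construct an $F$ for which the lattice $a\mathbb Z$ minimizes the energy. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

\begin{lemma}\label{lem:aux}
There is a continuous, positive, strictly convex and strictly decreasing $F$ on $[0,\infty)$ such that, with $f(t)=F(t^2/2)$:
\begin{enumerate}
\item[(a)] $F(s)\le k(s)$, with equality exactly when $s=0$ or $s\ge\lambda$;
\item[(b)] $\sum_{j\in\mathbb Z}f(t+ja)=\theta$ for all $t$;
\item[(c)] $\hat f\ge0$, and $\hat f>0$ outside $(2\pi/a)\mathbb Z$.
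\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives.} Let $K(t)=k(t^2/2)$ and $z=t^2$. Then
\begin{align*}
2e^{z/2}K''&=z^2-(5-2\alpha)z+2-2\alpha,\\
2e^{z/2}K'''&=-t\,[z^2-(9-2\alpha)z+12-6\alpha],\\
2e^{z/2}K^{(4)}&=z^3-(14-2\alpha)z^2\\
&\quad+(39-12\alpha)z-12+6\alpha.
\end{align*}
The bracket increases for $z\ge5$ and changes sign in $(5,7)$. So on $[\sqrt5,\infty)$, the function $K''$ first increases and then decreases to zero, and it turns before $\sqrt7$. Also $K''(\sqrt5)=(1+4\alpha)e^{-5/2}>0.36$, whereas $K''(a)<K''(\sqrt{8.38})<0.33$. Hence
\begin{equation}
\begin{split}
&K''\text{ is positive and strictly decreasing on }[a,\infty),\\
&K''\ge K''(a)\text{ on }[\sqrt5,a].
\end{split}\label{K2}
\end{equation}

For $z\ge8$, the cubic above is at least its value for $\alpha=0.87$, namely
\[
Q(z)=z^3-12.26z^2+28.56z-6.78,
\]
and $Q$ is increasing there. We have $Q(0)<0<Q(1)$ and $-40<Q(8.38)<0<Q(9.3)$. Thus $Q$ has three real zeros below $9.3$, and $\frac12Q(z)e^{-z/2}$ is log-concave for $z\ge9.3$. This function exceeds $0.22$ at $z=10.24$ and at $z=16$. As $20e^{-4.19}<0.31$ and $(a+0.2)^2>9.3$, we get
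\begin{equation}
K^{(4)}\ge\begin{cases}-0.31&\text{on }[a,a+0.2],\\ 0&\text{on }[a+0.2,\infty),\\ 0.2&\text{on }[3.2,4].\end{cases}\label{K4}
\end{equation}

\emph{Step 2: construction.} Define $f=\Lambda*\eta$, where
\[
\Lambda(t)=(a-|t|)_+,\qquad\eta(t)=\sum_{j\ge1}jK''(|t|+ja).
\]
Then $f$ is even, positive and twice continuously differentiable, with
\[
f''(t)=\eta(t+a)-2\eta(t)+\eta(t-a).
\]
For $t\ge a$, the right side telescopes to $K''(t)$. Both $f$ and $K$ vanish at infinity, so $f=K$ for $|t|\ge a$.

The translates of $\Lambda$ by $a\mathbb Z$ sum to $a$. Moreover, $-tK'(t)=2s(s-1+\alpha)e^{-s}$ for $s=t^2/2$. Therefore
\begin{align*}
\sum_jf(t+ja)&=a\int\eta=-\sum_{j\in\mathbb Z}jaK'(ja)\\
&=2\theta\,\Var(\lambda\xi^2)=\theta
\end{align*}
by \eqref{stat}, which proves (b). Since also $\sum_jK(ja)=\theta$, the choice $t=0$ gives $f(0)=K(0)$. The choice $t=a/2$ gives $f(a/2)\le\theta/2<0.52$.

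\emph{Step 3: convexity.} On $[0,a]$,
\[
f''(t)=\sum_{j\ge1}\big[jK''(ja+a-t)-(j+1)K''(ja+t)\big],
\]
which is strictly increasing by \eqref{K2}. Let $F(s)=f(\sqrt{2s})$. As $f'(0)=0$, the derivative $F'(t^2/2)=f'(t)/t$ is the mean of $f''$ over $[0,t]$. So $F'$ increases strictly on $(0,\lambda]$. On $[\lambda,\infty)$ we have $F=k$, and $k''(s)=(s+\alpha-2)e^{-s}>0$. Since $F'$ is continuous, $F$ is strictly convex. It tends to zero, so it is strictly decreasing.

\emph{Step 4: proof of (a).} We cover $(0,\lambda)$ by three intervals. On $[\sqrt5,a)$ we have $f''<f''(a)=K''(a)\le K''$, and $f$ and $K$ agree to first order at $a$. Hence $F<k$ on $[5/2,\lambda)$.

On $[1,5/2]$, the derivative $k'$ decreases and then increases, and it is below $-0.19$ at both ends. So on this interval
\[
k(s)\ge\ell(s):=k(5/2)+0.19\,(5/2-s).
\]
Now $\ell(\lambda/4)>0.55>F(\lambda/4)$ and $\ell(5/2)>F(5/2)$. By convexity, $F<\ell\le k$ on $[\lambda/4,5/2]$.

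Finally, $\lambda/4<2-\alpha$, so $k-F$ is concave on $[0,\lambda/4]$. It is zero at the left end and positive at the right end, hence positive in between.

\emph{Step 5: proof of (c).} We have $\hat f=\hat\Lambda\hat\eta$ with $\hat\Lambda(\omega)=4\sin^2(a\omega/2)/\omega^2$. It suffices to show that $\hat\eta(\omega)>0$ for $\omega\ne0$. Integrating by parts twice, and dropping the terms with $j\ge2$ by \eqref{K4}, we get
\[
\frac{\omega^2}2\hat\eta(\omega)\ge\int_0^\infty K^{(4)}(a+t)(1-\cos\omega t)\,dt.
\]
Let $c=\sin(0.2\omega)/(0.2\omega)$, so that $-1/3<c<1$. The integral of $1-\cos\omega t$ over $[0,0.2]$ is $0.2(1-c)$. Over any interval of length $0.8$, it is at least
\[
0.8\Big(1-\Big|\frac{\sin0.4\omega}{0.4\omega}\Big|\Big)\ge0.8(1-|c|).
\]
By \eqref{K4}, $\omega^2\hat\eta(\omega)/2\ge0.16(1-|c|)-0.062(1-c)>0$.
\end{proof}

\subsection{Upper Bound}

We need one tail estimate,
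\begin{equation}
\sum_{j\ge1}f(t+ja)\le f(t)/4\qquad(t\ge0). \label{tail}
\end{equation}
For $t\ge a$, we have $K(t+a/2)\le\frac94e^{-5\lambda/4}K(t)<K(t)/80$. Hence, for $t\ge a/2$, the sum in \eqref{tail} is at most $f(t+a/2)/4\le f(t)/4$. For $0\le t\le a/2$, the sum is below $0.08$, because $K(a)<0.077$. In that case (b) gives $f(t)\ge f(a/2)>\theta/2-0.08>0.4$. This proves \eqref{tail}.

Let $L=\lceil A/a\rceil$, and consider the measure
\[
\varrho=\sum_{j=0}^L\delta_{ja}+\tfrac14(\delta_0+\delta_{La}).
\]
By (b) and \eqref{tail}, $f*\varrho\ge\theta$ on $[0,La]$. So the measure $\tau$ of Lemma~\ref{lem:energy} satisfies $\langle\tau,\varrho\rangle\ge\theta$. Property (b) also gives $\langle\varrho,\varrho\rangle\le\theta(L+9/4)$. By (c), the form $\langle\cdot,\cdot\rangle$ is positive semidefinite, and the Cauchy--Schwarz inequality yields
\begin{equation}
\langle\tau,\tau\rangle\ge\frac{\theta}{A/a+13/4}. \label{cs}
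\end{equation}
Combining \eqref{energy} and \eqref{cs}, we find that every equilibrium layer and every input satisfy
\begin{equation}
e^{I(X;N_b)}\le e^{-H_\lambda}\Big(\frac Aa+\frac{13}4\Big)\le\gamma\sqrt{NR}+3. \label{upper}
\end{equation}

\subsection{Capacity-Achieving Layer and Input}

We now use the original units, fix $R$, and let $N\to\infty$. Put
\[
h=\big\lceil a\sqrt{N/R}\,\big\rceil,\qquad J=\lfloor N/h\rfloor,\qquad\lambda'=\frac{hR}{2J}.
\]
Then $\lambda'=\lambda+O(N^{-1/2})$ and $J=A/a+O(1)$. The \emph{ladder} consists of $J$ independent clusters of $h$ sites. Each cluster is either empty or full, and cluster $j\in\{1,\dots,J\}$ is full with odds
\begin{equation}
\exp\big(h\,[x-(j-\tfrac12)R/J]\big). \label{ladder}
\end{equation}
This is an equilibrium layer. We use the readout $r=N_b$ and the input $X=iR/J$, with $i$ uniform on $\{0,\dots,J\}$.

The number of full clusters can be written as
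\[
B=i+\sum_{l=1}^{J-i}\zeta_l-\sum_{l=1}^{i}\zeta_l'.
\]
Here $\zeta_l,\zeta'_l$ are Bernoulli variables, independent of each other and of $i$, with odds $q^{2l-1}$, where $q=e^{-\lambda'}$. Jacobi's triple product identity
\[
\prod_{l\ge1}(1-q^{2l})(1+q^{2l-1}z)(1+q^{2l-1}/z)=\sum_{j\in\mathbb Z}q^{j^2}z^j
\]
shows that $\xi'=\sum_{l\ge1}(\zeta_l-\zeta'_l)$ is discrete Gaussian with parameter $\lambda'$; see also \cite{kemp}. Adding independent terms cannot decrease entropy, so $H(B|i)\le H_{\lambda'}$.

A union bound gives
\[
\Pr[B\ne i+\xi']\le\frac{2}{J+1}\sum_{l\ge1}lq^{2l-1}=O(1/J).
\]
The law of $i+\xi'$ is within total variation distance $\E|\xi'|/(J+1)$ of the uniform law $P_i$. Bounding relative entropy by the $\chi^2$ divergence, we get
\[
\ln(J+1)-H(B)\le(J+1)\|P_B-P_i\|_1^2=O(1/J).
\]
Therefore
\begin{equation}
I(X;B)\ge\ln(\gamma\sqrt{NR})-O(N^{-1/2}). \label{lower}
\end{equation}
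The same construction works for any positive value in place of $\lambda$. In view of \eqref{upper}, $\gamma$ is thus the maximum stated in Section I.

It remains to include the transistor noise. Let
\[
\kappa=\sigma^2R/N,\qquad\beta=\sigma/h.
\]
Rounding $I_{rx}/h$ to the nearest integer gives $B+[\beta Z]$, so
\[
I(X;I_{rx})\ge I(X;B)-H([\beta Z]).
\]
Since $1/(8\beta^2)\ge\lambda/(4\kappa)$ and $\lambda>4$, the Gaussian tail bound gives $H([\beta Z])=O(e^{-1/\kappa})$ for $\kappa\le1$.

For larger noise, assume only that $\sigma=o(N)$. A Gaussian channel whose input lies in an interval of length $N$ has capacity at most $\ln(1+N/\sqrt{2\pi e\sigma^2})$ \cite{mck}. Together with \eqref{upper} and $e^{2H_\lambda}/(2\pi e)>0.079$, this gives
\[
C\le\ln J-\tfrac12\ln\big(2\pi e\max\{\beta^2,0.079\}\big)+o(1).
\]
For the ladder, add an independent uniform variable on $[-\frac12,\frac12]$ to $i$. The maximum entropy property of the Gaussian then gives
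\[
H(i|I_{rx})\le\tfrac12\ln\big(2\pi e\,[\beta^2+\E(B-i)^2+\tfrac1{12}]\big),
\]
where $\E(B-i)^2\to\E\xi^2<0.03$. So the ladder falls short of $C$ by at most
\[
\frac12\ln\frac{\beta^2+0.114}{\max\{\beta^2,0.079\}}+o(1)\le0.45+o(1),
\]
and the left side tends to zero if $\kappa\to\infty$. We have proved the following.

\begin{theorem}\label{th:main}
For all $N\ge1$, $R>0$ and $\sigma\ge0$, the optimum over equilibrium layers satisfies
\[
C(N,R,\sigma)\le\ln\big(\gamma\sqrt{NR}+3\big).
\]
Fix $R$ and let $N\to\infty$. If $\kappa=\sigma^2R/N\le1$, then
\begin{equation}
C(N,R,\sigma)=\ln\big(\gamma\sqrt{NR}\big)+O\big(N^{-1/2}+e^{-1/\kappa}\big), \label{cap}
\end{equation}
with $e^{-1/0}=0$, and the ladder \eqref{ladder} with equiprobable levels achieves the right side. For every $\sigma=o(N)$, the same design is within $0.45+o(1)$ nats of $C(N,R,\sigma)$. If in addition $\kappa\to0$ or $\kappa\to\infty$, the gap tends to zero.
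\end{theorem}

\subsection{Structure of Optimal Layers}

Fix $R$, and take any sequence of equilibrium layers and finitely supported inputs with
\begin{equation}
I(X;N_b)=\ln(\gamma\sqrt{NR})+o(1). \label{opt}
\end{equation}
We use the notation of Lemma~\ref{lem:energy}. All the inequalities leading to \eqref{upper} must be asymptotically tight. Thus the two divergences in \eqref{ident} tend to zero, and so does the slack in \eqref{pair} summed with the weights $m_um_v$. Moreover, $M^2\langle\tau,\tau\rangle\to1$ and $M^2\sim A/(a\theta)$.

Consider the pair measure
\[
\Gamma_N=\theta\sum_{u,v}m_um_v\,\delta_{t_v-t_u}.
\]
Since $\int f\,d\Gamma_N\to\theta$ and $f>0$, these measures are uniformly bounded on compact sets. Any vague subsequential limit $\Gamma$ is positive and positive definite, hence translation bounded. By the Bochner--Schwartz theorem, there is a positive measure $\hat\Gamma$ with $\int\varphi\,d\Gamma=\int\hat\varphi\,d\hat\Gamma$ for Schwartz functions $\varphi$. Gaussian smoothing extends this identity to continuous, rapidly decaying $\varphi$ with $\hat\varphi\ge0$. In particular,
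\begin{equation}
\int\hat f\,d\hat\Gamma=\int f\,d\Gamma\le\theta. \label{spec}
\end{equation}

Let $\varphi_T(t)=(T-|t|)_+/T^2$. The Cauchy--Schwarz inequality, applied to $\sum_um_u1_{[t_u,t_u+T]}$ on $[0,A+T]$, gives
\[
\int\varphi_T\,d\Gamma_N\ge\frac{\theta M^2}{A+T}\to\frac1a.
\]
Along $T=2^j$, the functions $\hat\varphi_T$ decrease to the indicator of $\{0\}$. Hence $\hat\Gamma(\{0\})\ge1/a$. But $\hat f(0)=a\theta$ by (b). So \eqref{spec} and (c) force $\hat\Gamma(\{0\})=1/a$ and confine $\hat\Gamma$ to $(2\pi/a)\mathbb Z$. That is, $\Gamma$ has period $a$ and mass one per period.

By Lemma~\ref{lem:aux}, the slack in \eqref{pair} vanishes only if $d_{uv}=d_{vu}=|\Delta t|^2/2$ and $|\Delta t|\notin(0,a)$. The slack is continuous in $(\Delta t,d_{uv},d_{vu})$, and by \eqref{sym} this triple stays in a compact set when $\Delta t$ is bounded. Hence $\Gamma$ has no mass on $(0,a)$, and so $\Gamma=\sum_j\delta_{ja}$. Reweighting by $e^{-d_{uv}}/\theta$ gives the law of $(U,V)$, and no mass is lost in the limit. Thus
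\[
(t_V-t_U,\,d_{UV},\,d_{VU})\to(a\xi,\lambda\xi^2,\lambda\xi^2)
\]
in distribution.

By \eqref{sym}, $y_V-y_U\to a\xi$ in distribution as well. The same holds for a second copy of $V$ drawn independently given $U$. So the difference of two rescaled responses to the input $x_U$ approaches $a\mathbb Z$. Finally, Pinsker's inequality shows that the last two terms of \eqref{dens} tend to zero in probability, while $\E d_{UV}\to1-\alpha$. This proves the next theorem.

\begin{theorem}\label{th:rigid}
Fix $R$, and suppose that a sequence of equilibrium layers and finitely supported inputs satisfies \eqref{opt}. Let $N_b,N_b'$ be conditionally independent responses to the same random input. Then
\[
\operatorname{dist}\Big(\frac{N_b-N_b'}{a\sqrt{N/R}},\,\mathbb Z\Big)\to0
\]
in probability. The information density of $(X,N_b)$, minus its mean, converges in distribution to the discrete variable $\E[\lambda\xi^2]-\lambda\xi^2$.
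\end{theorem}

\subsection{Layers That Consume Energy}

A \emph{driven layer} is a finite irreducible continuous-time Markov chain whose rates have the mass-action form $c_0+c_1e^x$, with $c_0,c_1\ge0$ depending on the transition. Detailed balance is not required. The receiver reads one sample from the stationary law, and here we take $\sigma=0$.

Suppose the chain has $S\ge2$ states. By the Markov chain tree theorem, the stationary probability of $w$ is proportional to the sum, over spanning trees directed toward $w$, of the products of their $S-1$ rates. As observed in \cite{lr}, \cite{owen}, it is therefore proportional to $\sum_{j=0}^{S-1}b_{w,j}e^{jx}$ with $b_{w,j}\ge0$. This is a marginal of the equilibrium layer with states $(w,j)$ and $N_b=j$. So the capacity is at most $C(S-1,R,0)$.

Now consider \emph{$N$-site binding schemes}. These are driven layers on $\{0,1\}^N$ in which one site changes at a time. Binding rates are proportional to $e^x$, unbinding rates do not depend on $x$, and both may depend on the configuration or vanish. Label the states by their binary values $j$. We claim that, at any finite set of inputs, such schemes approximate every law proportional to $b_je^{jx}$, $0\le j<2^N$, with $b_j>0$. The construction is the nested hysteresis of Owen and Horowitz \cite{owen}, with rates adjusted to the $b_j$.

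The claim is trivial for $N=0$. For $N\ge1$, split the cube according to its leading bit. By induction, equip each half with a scheme that approximates the required conditional law. Let $j=2^{N-1}-1$. Let the leading site bind only in state $j$, at rate $\varepsilon e^xb_{j+1}/b_j$, and unbind only in state $j+1$, at rate $\varepsilon$. The resulting chain is irreducible, and the balance of flows between the halves gives
\[
P(j+1|x)/P(j|x)=e^xb_{j+1}/b_j.
\]
As $\varepsilon\to0$, the balance equations within each half show that its conditional law tends to its own stationary law. The claim follows.

Receptor lengths that increase in steps of $\lambda_D\ln2$ give the sites the weights $1,\frac12,\frac14,\dots$, so the noiseless current determines the state. By continuity of mutual information on finite alphabets, the bound $C(2^N-1,R,0)$ is approached. With Theorem~\ref{th:main}, we obtain the following.

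\begin{theorem}\label{th:driven}
With noiseless steady-state readout and unrestricted rate constants, the supremum of the capacities of $N$-site binding schemes is exactly $C(2^N-1,R,0)$. For fixed $R$, it equals
\[
\frac N2\ln2+\ln\big(\gamma\sqrt R\big)+O\big(2^{-N/2}\big).
\]
\end{theorem}

\subsection{Many Ligand Types}

Let there be $n$ ligand types, each with $N$ dedicated sites and log-range $R$. We allow any equilibrium interactions, also between types. Thus \eqref{gibbs} holds with $x\in[0,R]^n$, $N_b\in\{0,\dots,N\}^n$ and the exponent $x\cdot N_b$. Let $C_n(N,R)$ be the supremum of $I(X;N_b)$. After rescaling, Lemma~\ref{lem:energy} applies.

For the upper bound, fix $\varepsilon\in(0,1/4)$ and use the lemma with $\alpha=\varepsilon$. Let $G$ be a Gamma variable of shape $(n+1)/2$ and unit scale. Put $c_n=\frac12((1-4\varepsilon)n)^{3/2}$ and
\[
f(t)=c_n\int_{|t|}^\infty e^{-u^2/2}\Pr\big[G+\tfrac{u^2}2\ge(1-\varepsilon)n\big]\,du.
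\]
The integrand is proportional to
\[
\int_{(1-\varepsilon)n}^\infty(b-u^2/2)_+^{(n-1)/2}e^{-b}\,db,
\]
which is nonincreasing in $u$. So $f$ is convex and nonincreasing in $|t|$, and hence also in $s=|t|^2/2$. Moreover, $\int_{|t|}^\infty(b-u^2/2)_+^{(n-1)/2}du$ is proportional to the volume of the intersection of two balls of diameter $\sqrt{2b}$ whose centers are $|t|$ apart. Thus $f$ is a mixture of autocorrelations and is positive definite; compare \cite{gneiting}.

We check that $f(t)\le(\varepsilon+s)e^{-s}$ for large $n$. If $|t|^2\ge(1-4\varepsilon)n$, then $f(t)\le c_ne^{-s}/|t|\le se^{-s}$. Otherwise, splitting the integral at $u^2=(1-3\varepsilon)n$ gives
\[
f(t)\le c_n\sqrt{\tfrac\pi2}\,e^{-s}\Big(\Pr\big[G\ge\tfrac{(1+\varepsilon)n}2\big]+e^{-\varepsilon n/2}\Big).
\]
The last factor is exponentially small in $n$, so the right side is at most $\varepsilon e^{-s}$ for large $n$.

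The shell $\big||t|^2-n\big|\le\varepsilon n$ carries all but $o(1)$ of the standard Gaussian measure. On it, the probability in the definition of $f$ tends to one uniformly, and $f(t)\sim c_ne^{-s}/|t|$. Hence, as $n\to\infty$,
\[
\int f\ge\Big(\frac{(1-4\varepsilon)^{3/2}}{\sqrt{1+\varepsilon}}-o(1)\Big)\frac n2(2\pi)^{n/2}.
\]
For fixed $n$, apply the Cauchy--Schwarz inequality to $\tau$ and Lebesgue measure on $[-\sqrt A,A+\sqrt A]^n$. This gives $\langle\tau,\tau\rangle\ge(1-o(1))A^{-n}\int f$ as $N\to\infty$, and so
\begin{equation}
C_n\le n\ln A-\ln\int f-1+\varepsilon+o(1). \label{mupper}
\end{equation}

For the lower bound, we use random lattices, which are also asymptotically optimal in a range of Gaussian energy problems \cite{cdci}. Siegel's theorem \cite{siegel} states that, for $n\ge2$ and integrable $\varphi\ge0$, the mean of $\sum_{y\ne0}\varphi(y)$ over lattices of covolume $v$ is $v^{-1}\int\varphi$. Take
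\[
\varphi(y)=\big(1+\tfrac{|y|^2}2\big)e^{-|y|^2/2},\qquad v=\big(1+\tfrac n2\big)(2\pi)^{n/2}.
\]
Then $\int\varphi=v$, so some lattice has $\sum_{y\ne0}\varphi(y)\le1$.

Round its points in $[0,A]^n$ down to the grid $\sqrt{R/N}\,\mathbb Z^n$ of rescaled counts. Use the resulting $(1+o(1))A^n/v$ points both as inputs and as states, with $b_y=e^{-|y|^2/2}$. Then $P(y|x)=e^{-|x-y|^2/2}/\theta_x$ with a normalizer $\theta_x\ge1$, and
\[
H(Y|X=x)\le\sum_{y\ne x}\varphi(y-x)\le1+o(1).
\]
Choose the input law proportional to $\theta_x$. By symmetry, $Y$ has the same law. The $\theta_x$ are bounded, and they tend to a common value outside a vanishing fraction of points near the boundary. So $H(Y)=\ln(A^n/v)+o(1)$, and
\begin{equation}
C_n\ge n\ln A-\ln v-1-o(1). \label{mlower}
\end{equation}
Letting $n\to\infty$ and then $\varepsilon\to0$ in \eqref{mupper} and \eqref{mlower} gives our last theorem.

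\begin{theorem}\label{th:multi}
For equilibrium layers with noiselessly observed counts and fixed $R$,
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\Big|C_n(N,R)-\frac n2\ln\frac{NR}{2\pi}+\ln\frac{en}2\Big|=0.
\]
\end{theorem}

\section{Results}

We now evaluate the expressions for the tenfold input range used in \cite{source}, so that $R=\ln10$. Numerically, $\lambda\approx4.194$, $a\approx2.896$ and $\gamma^{-2}\approx11.38$, to be compared with $2\pi e\approx17.08$.

\begin{table}[!t]
\centering
\caption{Bits per Use and Ladder Parameters for $R=\ln10$, $\sigma=0$}
\label{tab}
\begin{tabular}{l|ccc}
\hline\hline
Number of sites $N$&$10^3$&$10^4$&$10^5$\\ \hline
Formula of \cite{source}, best affinity&3.06&4.72&6.39\\
Gaussian ceiling \eqref{gauss}&3.54&5.20&6.86\\
Leading term of \eqref{cap}&3.83&5.49&7.15\\
Upper bound \eqref{upper}&4.11&5.59&7.19\\ \hline
Cluster size $h$&61&191&604\\
Input levels $J+1$&17&53&166\\ \hline
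\end{tabular}
\end{table}

Table~\ref{tab} compares the designs. Its first three rows are asymptotic expressions, while the fourth is a bound valid at the stated $N$. For large $N$, the ladder gains $0.77$ bit over the formula for the best identical independent receptors. Those would need about $2.9$ times as many sites to match it. Of this gain, $0.29$ bit lies above the ceiling \eqref{gauss}, so it cannot be found by optimizing the small-noise formula over any family of equilibrium layers.

Next, we consider the transistor noise. In the formula of \cite{source}, the loss from weak noise is of first order in $\sigma^2/N$. For the ladder it is $O(e^{-1/\kappa})$, because neighboring output levels are $h$ ligands apart. The same layer and the same equiprobable, geometrically spaced concentrations serve at all noise levels covered by Theorem~\ref{th:main}. A change of distance only rescales the affinities of the clusters.

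Lastly, we compare the two extensions. In the limit of Theorem~\ref{th:multi}, interactions between ligand types add $\frac12\log_2(\gamma^{-2}/2\pi)\approx0.43$ bit per type over separate ladders. Energy consumption changes the growth law itself, from $\frac12\log_2N$ to $N/2$ bits.

These are limits per channel use, and they do not charge for equilibration time. An all-or-none cluster is the limit of a strongly cooperative MWC unit, and the cluster sizes in Table~\ref{tab} would be demanding to build. The driven construction needs widely separated time scales and a readout of exponentially fine precision.

\section{Conclusion}

We determined, up to a vanishing error, the largest capacity that an equilibrium receptor layer can give the memoryless MC channel, for a fixed input range, many binding sites, and transistor noise of variance $o(N)$. A ladder of all-or-none clusters attains it, and every asymptotically optimal layer shares the lattice structure of its binding noise. For noiseless readout, we also found the corresponding limits for driven layers and for many ligand types. We have not determined the exact constant when the noise variance is proportional to $N$, or for a fixed number $n\ge2$ of ligand types. These cases remain open, as does the effect of a limit on equilibration time.

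\end{document}
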